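# Structural risk minimization for noisy quantum linear classifiers: a trichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hardware noise and small rotation angles are both expected to protect quantum machine learning models from overfitting. We determine when they do. Fix any smooth finite-dimensional trainable gate, with any noise. Consider the circuits that use it $T$ times, with parameters in a Euclidean ball of fixed, sufficiently large radius (weight decay). Firstly, we prove that their worst-case fat-shattering dimension is $\Theta(1)$, $\Theta(\log T)$ or $\Theta(T)$. Two linear-algebraic conditions on the Kraus operators decide the case, and the last case occurs exactly when the gate attains the Heisenberg limit of quantum metrology. For Pauli rotations under arbitrary noise, we extend the classification to every symmetric regularizer. Secondly, we prove that the best kernel method needs $\Theta(1)$, $T^{\Theta(1)}$ or $\exp\Theta(\sqrt T)$ examples in the three cases. Together, these results show which penalty structural risk minimization should use on a given device.

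## 1 Introduction

A quantum linear classifier encodes its input in a quantum state and thresholds the expectation value of an observable [2, 3]. In the *explicit* approach the observable comes from a parameterized circuit. In the *implicit* approach it is a linear combination of encoded training examples, which makes the classifier a kernel method.

Gyurik, van Vreumingen and Dunjko [1] showed how to control the complexity of these models through the ranks and Frobenius norms of the observables. They closed with two questions. What does regularizing the circuit's angles achieve? And how do explicit and implicit classifiers compare when the regularization comes from the angles or from noise?

These questions matter most for large circuits. The standard generalization bound for $T$ trainable gates and $m$ examples is $O(\sqrt{T\log T/m})$ [4], which is vacuous when $T>m$. For classical networks, the size of the weights can replace their number [5]. We show that for quantum circuits this depends on the *kind* of noise, and we classify all kinds.

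**Our contributions.** Every trainable gate has one of three types, which can be read off from its Kraus operators. For parameters satisfying $\|\theta\|_2\le R$, we prove the following worst-case rates. The examples are for a $Z$-rotation followed by the stated noise.

| Type | Examples | Fat-shattering dimension | Examples needed by the best kernel method |
|---|---|---|---|
| I | dephasing, depolarizing | $\Theta(R^2)$ | $\exp\Theta(R^2)$ |
| II | amplitude damping, erasure | $\Theta(\log T)$ for fixed $R$ | $\exp\Theta\big(R^2\log\frac{eT}{R^2}\big)$ |
| III | bit flip, no noise | $\Theta(T)$ for fixed $R$ | $\exp\Theta(R\sqrt T)$ |

1. On complexity we show the following.

   (a) The three growth rates in the third column are the only possible ones (Theorem 1). The upper bounds hold for any depth, number of qubits and data encoding. The lower bounds need only one layer of trainable gates.

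   (b) For Pauli rotations of types I and II, we determine the fat-shattering dimension under *every* symmetric regularizer up to a constant factor. Only the Euclidean radius matters, so weight decay is the optimal penalty. For type III we determine it up to a factor $\log T$, and it is governed by the $\ell_1$-norm instead (Theorem 2).

2. On expressivity, we determine the exponent of the sample complexity of the best implicit classifier, for every gate and every sufficiently large radius (Theorem 3).

**Related work.** The closest generalization bound is due to Caro et al. [4, Theorem 3]. If the gates move by $\Delta_1\ge\dots\ge\Delta_T$ during training, it gives a gap of order $\min_K\{\sqrt{K\log T/m}+\sum_{j>K}\Delta_j\}$. When all angles equal $R/\sqrt T$, this still requires about $T$ examples. The PAC-Bayesian bounds of Rodriguez-Grasa et al. [6] depend on the distance from the completely depolarizing channel, with factors that grow with the number of active parameters. Noise-dependent upper bounds appear in [7, 8], and noise has been studied as a regularizer numerically and through surrogate models [9, 10]. Jerbi et al. [11] separated explicit from implicit models on parity functions. We use the same dimension argument for our kernel lower bounds.

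The condition separating type III from the others comes from quantum metrology [12, 13, 15]. We borrow from that field the classical and quantum simulation of channels [13, 14] and the error-correcting code of [15, 16]. Its Fisher information bounds do not imply our results. They constrain one experiment at a time, whereas a classifier runs a different experiment for every input. Indeed, types I and II both obey the standard quantum limit, but their capacities differ by an unbounded factor.

Our upper bounds store the parameters in a *program state* [17]. That small states have small capacity is an idea from [18, 19]. Our main technical contribution is to construct programs whose cost is quadratic in the angle and whose errors remain small over the whole circuit (Lemmas 6 and 7). Along the way we use randomized compilation [20, 21], a ladder reservoir similar to Åberg's [22], and a joint-detection receiver similar to Guha's [23].

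**Organization.** Section 2 introduces the models and complexity measures. Section 3 states the results on complexity (3.1) and expressivity (3.2), and discusses their use in practice (3.3). The proofs are in the appendices.

## 2 Background and motivation

### 2.1 Quantum linear classifiers with noisy gates

A *gate* is a non-constant family of channels between fixed finite-dimensional systems,
$$\Lambda_t(\rho)=\sum_{a=1}^rK_a(t)\rho K_a(t)^\dagger,\qquad t\in[-1,1],$$
with twice continuously differentiable Kraus operators. The value $t=0$ is the initialization. Define the complex spans and the Hermitian operator
$$\mathcal K_t=\mathrm{Span}\{K_a(t)\},\qquad \mathcal S=\mathrm{Span}\{K_a(0)^\dagger K_b(0)\},\qquad H=i\sum_aK_a(0)^\dagger \dot K_a(0).$$
We assume that $\dim\mathcal K_t\ge\dim\mathcal K_0$ for all $t$. This always holds near $t=0$, so it can be arranged by shrinking the parameter interval.

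The main example is a *noisy rotation*, $K_a(t)=N_ae^{-itH}$, where $\{N_a\}$ is an arbitrary channel. Here the assumption is automatic. We call it a *noisy Pauli rotation* if $H$ has two distinct eigenvalues.

**Definition 1 (Types).** A gate has

- *type I* if $\mathcal K_t=\mathcal K_0$ for all $t$;
- *type II* if it does not have type I and $H\in\mathcal S$;
- *type III* if $H\notin\mathcal S$.

Type I implies $\dot K_a(0)\in\mathcal K_0$ and hence $H\in\mathcal S$, so every gate has exactly one type. A noisy rotation has type I precisely when $\mathcal K_0H\subseteq\mathcal K_0$. Type III is the condition of Zhou and Jiang [15] for estimating $t$ near $0$ at the Heisenberg limit.

A *circuit* with $T$ trainable gates computes
$$f_\theta(x)=\mathrm{Tr}\big[\mathcal O_x\,(\Lambda_{\theta_T}\otimes\mathrm{id})\circ\Phi_{T-1,x}\circ\cdots\circ\Phi_{1,x}\circ(\Lambda_{\theta_1}\otimes\mathrm{id})(\rho_x)\big].$$
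The states $\rho_x$, the channels $\Phi_{j,x}$ and the observables $\|\mathcal O_x\|\le1$ are arbitrary. Thus data re-uploading, intermediate measurements and further noise are all allowed. The classifier is $\mathrm{sign}f_\theta$, with any fixed threshold absorbed into the observable.

In our lower bounds, a pure feature state containing a copy of $|x\rangle$ passes through one parallel layer of gates, and a fixed observable is measured. These circuits are explicit quantum linear classifiers with noisy gates.

### 2.2 Structural risk minimization: generalization bounds and model selection

Fix a parameter set $\mathcal W\subseteq[-1,1]^T$. A circuit *$\gamma$-shatters* $x_1,\dots,x_k$ if there are thresholds $s_i$ such that for every $y\in\{\pm1\}^k$ some $\theta\in\mathcal W$ satisfies $y_i(f_\theta(x_i)-s_i)\ge\gamma$ for all $i$. Let $\mathrm{fat}_{\mathcal W}(\gamma)$ be the largest such $k$ over all circuits. With independent random signs $\xi_i$, let
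$$\mathrm{Rad}_m(\mathcal W)=\sup_{\text{circuits},\,x_1,\dots,x_m}\ \mathbb E\sup_{\theta\in\mathcal W}\frac1m\sum_{i=1}^m\xi_if_\theta(x_i).$$
Shattering $m$ points forces $\mathrm{Rad}_m\ge\gamma$. Hence a bound $\mathrm{Rad}_m\le\sqrt{U/m}$ for all $m$ gives $\mathrm{fat}(\gamma)\le U/\gamma^2$.

Let $\mathrm{er}$ be the expected error, and let $\widehat{\mathrm{er}}^\gamma$ be the fraction of $m$ independent training examples with $yf_\theta(x)\le\gamma$. The standard margin bound [24] says that, with probability at least $1-\delta$, every $\theta\in\mathcal W$ satisfies
$$\mathrm{er}(\theta)\le\widehat{\mathrm{er}}^\gamma(\theta)+\frac2\gamma\mathrm{Rad}_m(\mathcal W)+\sqrt{\frac{\log(1/\delta)}{2m}}.\tag{1}$$
Conversely, the sets we shatter have all thresholds equal to zero. By the usual VC argument, their size is then a lower bound, up to a constant, on the number of examples that any learner needs.

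Weight decay corresponds to $\mathcal B_R=\{\theta\in[-1,1]^T:\|\theta\|_2\le R\}$, where $1\le R\le\sqrt T$. Throughout, the constants $c,C,\gamma_0,R_0>0$ and all implied constants depend only on the gate, which includes its noise rate.

## 3 Structural risk minimization for noisy quantum linear classifiers

### 3.1 Complexity: the three types of noise

Our main result classifies the complexity under weight decay. The proofs for this subsection are in Appendix A.

**Theorem 1.** *For every gate and every $1\le R\le\sqrt T$, we have $\mathrm{Rad}_m(\mathcal B_R)\le C\sqrt{U/m}$ for all $m$. If $R\ge R_0$, we also have $\mathrm{fat}_{\mathcal B_R}(\gamma_0)\ge c\,L$. Here $L$ and $U$ are given by*

| Type | $L$ | $U$ |
|---|---|---|
| I | $R^2$ | $R^2$ |
| II | $R^2\log(eT/R^2)$ | $R^4\log(2T)$ |
| III | $T$ | $T\log(2R)$ |

*In particular, for fixed $R\ge R_0$ and $\gamma\le\gamma_0$, the fat-shattering dimension is $\Theta(1)$, $\Theta(\log T)$ or $\Theta(T)$ according to the type.*

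**Remark.** The power $R^4$ cannot be lowered for general gates. A noiseless qubit rotation by the angle $t^2$ has type II. If such gates are paired to obtain both signs, the construction in Appendix A.4 shatters $\Omega(R^4)$ points once $T\ge2R^4$.

For Pauli rotations the gap in type II closes, and we can treat all symmetric regularizers at once. Call a compact set $\mathcal W$ *symmetric* if it is closed under permuting coordinates and under multiplying any coordinate by a number in $[-1,1]$. This covers all $\ell_q$-constraints, sparsity constraints and their combinations. Put
$$R(\mathcal W)=\max_{\theta\in\mathcal W}\|\theta\|_2,\qquad Q(\mathcal W)=\max\{\|\theta\|_1^2:\theta\in\mathcal W,\ \|\theta\|_2\le1\}.$$

**Theorem 2.** *Consider a Pauli rotation followed by arbitrary noise, and a symmetric set $\mathcal W$ with $R=R(\mathcal W)\ge R_0$.*

*(i) In type I, $\mathrm{fat}_{\mathcal W}(\gamma_0)=\Theta(R^2)$.*

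*(ii) In type II, $\mathrm{fat}_{\mathcal W}(\gamma_0)=\Theta\big(R^2\log(eT/R^2)\big)$.*

*(iii) In type III, $c\,Q(\mathcal W)\le\mathrm{fat}_{\mathcal W}(\gamma_0)\le C\,Q(\mathcal W)\log(2T)$.*

*Each upper bound $U$ holds in the stronger form $\mathrm{Rad}_m(\mathcal W)\le C\sqrt{U/m}$. Part (iii) holds for every gate of type III.*

The three types have a simple interpretation. In type I, the noise can imitate any change of the parameter, so small changes are hidden. In type II, a change can cause an event that the noise never causes. Only about $R^2$ such events occur, but each one identifies a gate and so carries about $\log T$ bits. In type III, error correction removes the noise and keeps the signal, so many small angles add coherently.

### 3.2 Expressivity: explicit versus implicit classifiers

A *kernel method* fixes a kernel $k$ and, after seeing $m$ labeled examples, outputs a function
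$$h\in\mathrm{Span}\{1,k(x_1,\cdot),\dots,k(x_m,\cdot)\}.$$
This includes the implicit quantum linear classifiers for every feature map and every way of choosing the coefficients.

Let $m_{\mathrm{imp}}(R,T)$ be the least $m$ with the following property. For every circuit there is a kernel method that achieves $\mathbb E\|h-f_\theta\|_{L^2(P)}^2\le1/10$ for every $\theta\in\mathcal B_R$ and every distribution $P$ with labels $y=\pm1$ and $\mathbb E[y|x]=f_\theta(x)$. The kernel may be tailored to the circuit and to $R$.

**Theorem 3.** *For every gate and every $R_0\le R\le\sqrt T$,*
$$\log m_{\mathrm{imp}}(R,T)=\begin{cases}\Theta(R^2)&\text{in type I},\\ \Theta\big(R^2\log(eT/R^2)\big)&\text{in type II},\\ \Theta(R\sqrt T)&\text{in type III}.\end{cases}$$

The proof is in Appendix B. By Theorem 1 and the contraction inequality [24], least squares over the explicit model solves the same task with $O(U)$ examples. In each type $\log m_{\mathrm{imp}}\ge c\,U^{1/2}$. Thus no choice of noise removes the exponential gap between explicit and implicit classifiers.

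### 3.3 Structural risk minimization in practice

Apply (1) to the radii $\min\{2^i,\sqrt T\}$ with failure probabilities $2^{-i-1}\delta$, for $i\ge0$. For fixed $\gamma\le1$, with probability at least $1-\delta$, all parameter vectors then satisfy
$$\mathrm{er}(\theta)\le\widehat{\mathrm{er}}^\gamma(\theta)+\frac C\gamma\sqrt{\frac{U(\theta)}m}+\sqrt{\frac{\log(1/\delta)}{2m}},$$
where $U(\theta)$ is the value of $U$ at $R=\max\{1,\|\theta\|_2\}$. This gives a penalty that can be added to the training loss.

For Pauli rotations of types I and II, Theorem 2 shows that a symmetric constraint has the same capacity, up to a constant, as the smallest Euclidean ball containing it. The ball fits the data at least as well, so weight decay is the appropriate penalty. In type III, weight decay at a fixed radius leaves a capacity proportional to $T$, and one should penalize the $\ell_1$-norm or the number of active gates instead.

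Early stopping has the same effect as weight decay. Gradient flow for time $s$ on a loss with values in $[0,1]$ satisfies $\|\theta\|_2^2\le s\int_0^s\|\dot\theta\|_2^2\le s$. For a gate of type I, the complexity term is therefore $O(\sqrt{(1+s)/(\gamma^2m)})$, however large the circuit is.

These are worst-case statements. A particular ansatz may have smaller capacity, and our lower bounds use ideal encoding and readout. Two quantitative gaps remain: the power of $R$ for a given non-Pauli gate of type II, and the logarithmic factors in type III.

## A Proofs of Section 3.1

### A.1 Programs bound the Rademacher complexity

A *program* for a gate consists of states $\pi_t$ on a finite-dimensional register and a channel $\Pi$ that does not depend on $t$. Its *error* is $E_t=\Lambda_t-\Pi(\,\cdot\otimes\pi_t)$. We write $\pi_\theta=\bigotimes_j\pi_{\theta_j}$, and $D(\cdot\|\cdot)$ for the relative entropy.

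Fix a real basis $\Psi_1,\dots,\Psi_\nu$ of the Hermiticity-preserving maps from the gate's input to its output, each of diamond norm one. Write $E_t=\sum_ae_a(t)\Psi_a$, so that $\sum_a|e_a(t)|\le C\|E_t\|_\diamond$. A circuit is linear in each gate, and therefore
$$f_\theta(x)=\sum_{A\subseteq[T]}\ \sum_{a\in[\nu]^A}e_{A,a}(\theta)\,\mathrm{Tr}[M_{x,A,a}\,\pi_\theta],\qquad e_{A,a}(\theta)=\prod_{j\in A}e_{a_j}(\theta_j).\tag{2}$$
Here $M_{x,A,a}$ describes the circuit with $\Psi_{a_j}$ in the positions $j\in A$ and with $\Pi$ elsewhere. It is Hermitian, has norm at most one, and does not depend on $\theta$. Moreover,
$$\sum_{|A|=s}\sum_a|e_{A,a}(\theta)|\le\frac{v^s}{s!},\qquad v=C\sum_j\|E_{\theta_j}\|_\diamond.\tag{3}$$

**Lemma 4.** *Let $\sigma$ be a full-rank state. Suppose that $\sum_jD(\pi_{\theta_j}\|\sigma)\le I$ and $\sum_j\|E_{\theta_j}\|_\diamond\le C$ for all $\theta\in\mathcal W$. Then $\mathrm{Rad}_m(\mathcal W)\le C'\sqrt{(I+\log 2T)/m}$. If $E_t=0$ for all $t$, then $\log 2T$ can be replaced by $1$.*

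*Proof.* Consider $N$ sums $G_b=\sum_{i=1}^m\xi_iM_{i,b}$ of Hermitian contractions. For $\lambda>0$, the Gibbs variational principle gives, for all $b$ and all $\theta\in\mathcal W$,
$$\lambda\,|\mathrm{Tr}[G_b\pi_\theta]|\le I+\log\sum_{b',\pm}\mathrm{Tr}\exp(\log\sigma^{\otimes T}\pm\lambda G_{b'}).$$
By the Golden–Thompson inequality, $\mathbb E_\xi\mathrm{Tr}\,e^{X+\lambda\xi M}\le\mathrm{Tr}[e^X\cosh\lambda M]\le e^{\lambda^2/2}\,\mathrm{Tr}\,e^X$. Applying this $m$ times shows that each trace above has expectation at most $e^{\lambda^2m/2}$. Jensen's inequality and the best choice of $\lambda$ give
$$\mathbb E\sup_{\theta,b}|\mathrm{Tr}[G_b\pi_\theta]|\le\sqrt{2m(I+\log2N)}.$$
There are at most $(\nu T)^s$ pairs $(A,a)$ with $|A|=s$. By (2) and (3),
$$\mathrm{Rad}_m(\mathcal W)\le\sum_{s\ge0}\frac{C^s}{s!}\sqrt{\frac{2(I+\log2+s\log\nu T)}m}.$$
This proves the first claim. If $E_t=0$, only the term $s=0$ occurs. ∎

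Several of our programs have a distinguished *blank* basis state. Suppose that the register has dimension $d$ and that the expected number of non-blank registers in $\pi_\theta$ is at most $k$. Let $\sigma$ give weight $T/(k+T)$ to the blank state and spread the rest uniformly over the other basis states. Since $D(\pi\|\sigma)\le-\mathrm{Tr}[\pi\log\sigma]$, we may take
$$I=k\log\big(ed\,(1+T/k)\big).\tag{4}$$

### A.2 Upper bounds in Theorems 1 and 2

**Lemma 5.** *A gate of type I can be written as $\Lambda_t=\sum_zq_t(z)\Gamma_z$, with finitely many fixed channels $\Gamma_z$ and probability vectors $q_t$ such that $q_0>0$ and $\chi^2(q_t\|q_0)\le Ct^2$.*

*Proof.* Let $\mathcal C$ be the convex set of channels whose Kraus operators lie in $\mathcal K_0$. The support of a Choi state is the vectorized span of the Kraus operators. Hence the Choi state of each $\Lambda_t$ is positive definite on the common support, and $\Lambda_t$ lies in the relative interior of $\mathcal C$.

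Cover the compact set $\{\Lambda_t\}$ by the relative interiors of finitely many full-dimensional simplices in $\mathcal C$, and let the $\Gamma_z$ be their vertices. Then $\Lambda_0$ has a strictly positive weight vector $q_0$. The linear map $q\mapsto\sum_zq(z)\Gamma_z$ sends the vectors with sum zero onto the direction space of $\mathcal C$. Using a right inverse, we find weights with $\|q_t-q_0\|\le C|t|$ for all $|t|\le c$. For $|t|>c$ any weights will do, because $\chi^2\le1/\min_zq_0(z)\le Ct^2$. ∎

This is a classical program without error, and $D\le\chi^2$. Lemma 4 with $I=CR^2$ proves both upper bounds for type I.

For type II we use a quantum program. Matching the gate to first order leaves an error of order $t^2$, which would cost a factor $e^{CR^2}$ in Lemma 4. The next lemma reduces that error by an arbitrary factor.

**Lemma 6.** *Suppose that $H\in\mathcal S$. For every $0<\epsilon\le c$ there is a program of dimension at most $\epsilon^{-C}$ such that $\|E_t\|_\diamond\le C\epsilon^2t^2$ and $\pi_t$ is non-blank with probability at most $4t^2/\epsilon^2$.*

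*Proof.* *Step 1: the dilation.* Let $V_t=\sum_aK_a(t)\otimes|a\rangle$. Since $H\in\mathcal S$, there is a Hermitian $h$ with $H=V_0^\dagger(\mathbb 1\otimes h)V_0$. Replace $V_t$ by $(\mathbb 1\otimes e^{ith})V_t$, which dilates the same channel. Its derivative $W$ at zero satisfies $V_0^\dagger W=-iH+iH=0$.

Put $\alpha=W^\dagger W$. For small $t$,
$$V_t'=V_0(\mathbb 1-t^2\alpha)^{1/2}+tW$$
is an isometry, and $\|V_t-V_t'\|\le Ct^2$. In Steps 2 and 3 we assume that $|t|\le\epsilon/2$.

*Step 2: programming $V'_t$.* Introduce a ladder with levels $n\ge0$. Define $\mathcal U(\psi\otimes|0\rangle)=V_0\psi\otimes|0\rangle$ and
$$\mathcal U(\psi\otimes|n\rangle)=V_0(\mathbb 1-\epsilon^2\alpha)^{1/2}\psi\otimes|n\rangle+\epsilon W\psi\otimes|n-1\rangle\qquad(n\ge1).$$
This is an isometry, because $V_0^\dagger W=0$. With $s=t/\epsilon$, prepare the ladder in the state $|g\rangle=\sqrt{1-s^2}\sum_ns^n|n\rangle$. Summing the geometric series gives
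$$Z:=(\mathbb 1\otimes\langle g|)\,\mathcal U\,(\mathbb 1\otimes|g\rangle)=V_0\big[(1-s^2)\mathbb 1+s^2(\mathbb 1-\epsilon^2\alpha)^{1/2}\big]+tW.$$
The bracket equals $\mathbb 1-t^2\alpha/2+O(\epsilon^2t^2)$, so $\|Z-V'_t\|\le C\epsilon^2t^2$.

Applying $\mathcal U$ and discarding the ladder gives the map $\rho\mapsto Z\rho Z^\dagger$ plus a completely positive remainder. The remainder has diamond norm $\|\mathbb 1-Z^\dagger Z\|\le2\|Z-V_t'\|$. Thus we implement $V_t'$ with diamond error $O(\epsilon^2t^2)$.

Truncate and renormalize $|g\rangle$ after $N=2+\lceil\log_2\epsilon^{-4}\rceil$ levels. This changes it by $|s|^N\le\epsilon^2t^2$ in trace distance. The ladder is outside level $0$ with probability at most $s^2$.

*Step 3: correcting $V_t'$ to $V_t$.* The unitary group acts transitively on isometries. So the map $Y\mapsto e^YV$, for anti-Hermitian $Y$, is a submersion at $Y=0$, uniformly in the isometry $V$. Hence $V_t=e^YV'_t$ with $\|Y\|\le Ct^2$.

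Expand $Y=\sum_by_bB_b$ in a fixed real basis, so that $\sum_b|y_b|\le C_1t^2$. A classical register instructs the processor to apply $\exp(\mathrm{sign}(y_b)C_1\epsilon^2B_b)$ with probability $|y_b|/(C_1\epsilon^2)$, and otherwise to do nothing. These probabilities sum to at most $t^2/\epsilon^2$. Both the averaged channel and conjugation by $e^Y$ equal $\mathrm{id}+[Y,\cdot\,]+O(\epsilon^2t^2)$. Discarding the environment now gives $\Lambda_t$ with the claimed error.

The blank state is level $0$ together with the instruction to do nothing. The program is non-blank with probability at most $2t^2/\epsilon^2$.

*Step 4: large parameters.* If $|t|>\epsilon/2$, the classical register names a point $t'$ of a fixed grid with $|t-t'|\le\epsilon^4$, and the processor applies $\Lambda_{t'}$. The error is $O(\epsilon^4)=O(\epsilon^2t^2)$, and the non-blank probability is $1\le4t^2/\epsilon^2$. ∎

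Take $\epsilon=c/R$. On $\mathcal B_R$ the total error is $O(1)$, and the expected number of non-blank registers is $O(R^4)$. Since $R\le\sqrt T$, Eq. (4) gives $I=O(R^4\log2T)$. This proves the type II upper bound in Theorem 1.

For Pauli rotations the error can be removed altogether.

**Lemma 7.** *For a noisy Pauli rotation with $H\in\mathcal S$, we have $\mathrm{Rad}_m(\mathcal B_R)\le C\sqrt{R^2\log(eT/R^2)/m}$.*

*Proof.* After dropping a global phase, $H=\omega P$ for a projector $P$. Let $V=\sum_aN_a\otimes|a\rangle$. Since $\mathbb 1\in\mathcal S$, we have $P\in\mathcal S$, so $P=V^\dagger(\mathbb 1\otimes h)V$ for some Hermitian $h$.

Choose a distribution $\mu(n)\propto e^{-\lambda|n|}$ on $\mathbb Z$ with $\lambda>0$ and $(e^\lambda-1)\|h\|\le1$. The operators
$$F_n=\mu(n)(\mathbb 1-h)+\mu(n+1)h$$
are positive semidefinite and sum to $\mathbb 1$. Hence
$$\widetilde V_t=\sum_ne^{-i\omega tn}(\mathbb 1\otimes F_n^{1/2})Ve^{-i\omega tP}\otimes|n\rangle$$
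is a dilation of $\Lambda_t$. Using $V^\dagger(\mathbb 1\otimes F_n)V=\mu(n)(\mathbb 1-P)+\mu(n+1)P$, we find
$$\widetilde V_t^\dagger\widetilde V_{t'}=\sum_n\Big[\mu(n)e^{i\omega(t-t')n}(\mathbb 1-P)+\mu(n+1)e^{i\omega(t-t')(n+1)}P\Big]=\langle g_t|g_{t'}\rangle\,\mathbb 1,$$
where $g_t=\sum_n\sqrt{\mu(n)}e^{-i\omega tn}|n\rangle$. The vectors
$$p_t=\langle g_0|g_t\rangle\oplus\big(g_t-\langle g_0|g_t\rangle g_0\big)\in\mathbb C\oplus\ell^2(\mathbb Z)$$
have the same inner products as the $g_t$. So $\psi\otimes p_t\mapsto\widetilde V_t\psi$ extends to an isometry, and $p_t$ programs the gate exactly.

Let $\widehat N$ act as $0$ on the first summand and as $1+|n|$ on $|n\rangle$. The $n$th entry of $p_t$ is at most $C|t|(1+|n|)\sqrt{\mu(n)}$ in modulus. Therefore $\langle p_t|\widehat N|p_t\rangle\le Ct^2$.

For $\beta\ge1$ we have $\mathrm{Tr}\,e^{-\beta\widehat N}\le1+3e^{-\beta}$. With $\sigma\propto e^{-\beta\widehat N}$ this gives
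$$D(p_t\|\sigma)\le C\beta t^2+3e^{-\beta}.$$
Choosing $\beta=\log(eT/R^2)$ yields $I=O(R^2\beta)$.

To apply Lemma 4, truncate $p_t$ to $|n|\le N$ and renormalize. For large $N$ this at most doubles the bound on $I$. The error-free case of Lemma 4 applies to the circuit run on the truncated programs, and its output converges uniformly to $f_\theta$ as $N\to\infty$. ∎

Since $\mathcal W\subseteq\mathcal B_{R(\mathcal W)}$, this proves the upper bound in Theorem 2(ii).

**The upper bounds for type III.** These hold for every gate. Let $1/\Delta$ be an integer. Round $t$ randomly and without bias to a neighboring point of $\Delta\mathbb Z$, and use the result as a classical program. By the error bound for linear interpolation, $\|E_t\|_\diamond\le C\Delta\min\{|t|,\Delta\}$.

For $\mathcal B_R$, take $1/\Delta=\lceil\sqrt T\rceil$ and $\sigma(n\Delta)\propto(1+|n|)^{-2}$. The total error is $O(1)$. By concavity and $\|\theta\|_1\le R\sqrt T$, the total relative entropy is at most
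$$\sum_j\big(C+2\log(2+|\theta_j|/\Delta)\big)=O(T\log2R).$$
Lemma 4 gives the bound in Theorem 1.

For symmetric $\mathcal W$ with $Q=Q(\mathcal W)$, take $1/\Delta=\lfloor\sqrt Q\rfloor+1$. Every $\theta\in\mathcal W$ satisfies $\sum_j\min\{|\theta_j|,\Delta\}<1/\Delta$. Otherwise we could shrink $\theta$ to a vector $\eta\in\mathcal W$ with $\|\eta\|_\infty\le\Delta$ and $\|\eta\|_1=1/\Delta$. This vector would have $\|\eta\|_2\le1$ and $\|\eta\|_1^2>Q$, a contradiction.

Hence the total error is $O(1)$, and the expected number of nonzero registers is at most $\Delta^{-2}=O(Q)$. Since $Q\le T$, Eq. (4) gives $I=O(Q\log2T)$. Lemma 4 gives the upper bound in Theorem 2(iii). ∎

### A.3 Lower bounds for types I and II

Say that $\mathcal W$ *stores $\ell$ bits* if it contains vectors $\theta^s$, for $s\in\{0,1\}^\ell$, such that one fixed experiment on the gates returns $\hat s=s$ with probability at least $3/4$ for every $s$.

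In that case, consider the circuit that on input $x\in\{0,1\}^\ell$ runs the experiment and outputs $(-1)^{\hat s\cdot x}$. It computes
$$f_{\theta^s}(x)=\sum_{\hat s}\Pr(\hat s|s)(-1)^{\hat s\cdot x}.\tag{5}$$
This circuit shatters the $\ell$ unit vectors with margin $1/2$. So it suffices to store many bits.

**Lemma 8.** *Suppose there are $n$ disjoint blocks of gates, each with $k\ge2$ parameter settings, called letters, such that every combination of letters lies in $\mathcal W$. Suppose that an experiment on each block guesses a uniformly random letter with probability at least $1/k+c$. Then $\mathcal W$ stores $c'n\log k$ bits once $n\ge C'$, where $c'$ and $C'$ depend only on $c$.*

*Proof.* Draw $2^{\ell+1}$ independent uniformly random words. Run the experiments and decode to the word that agrees with the most guesses.

By Hoeffding's inequality, the true word has at least $(1/k+c/2)n$ agreements, except with probability $e^{-c^2n/2}$. Any other word has a $\mathrm{Bin}(n,1/k)$ number of agreements. By Chernoff's bound, it reaches this threshold with probability at most
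$$\exp\big(-n\max\{c^2/2,\ (c/2)\log k-\log2\}\big)\le k^{-c''n}.$$
For a suitable $\ell\ge c'n\log k$, the average error is therefore at most $1/8$. Fix such a list of words and discard its worse half. ∎

Below, $J_t$ is the Choi state of $\Lambda_t$. It is obtained by applying the gate to half of a maximally entangled state.

**Theorem 1.** Let $n=\lfloor R^2\rfloor$. Since the gate is not constant, $J_{t_1}\ne J_0$ for some $t_1$. Use $n$ blocks of one gate each, with the letters $0$ and $t_1$. Lemma 8 stores $\Omega(R^2)$ bits. This settles type I, and also type II when $T<2n$.

In type II, the assumption $\dim\mathcal K_t\ge\dim\mathcal K_0$ gives a $t_1$ with $\mathcal K_{t_1}\not\subseteq\mathcal K_0$. The projector onto $\ker J_0$ then clicks with some probability $\kappa>0$ on $J_{t_1}$, and never on $J_0$.

Use $n$ blocks of $k=\lfloor T/n\rfloor\ge2$ gates. A letter sets one gate of its block to $t_1$ and the others to $0$. Guess the gate that clicks, or a random gate if none does. This succeeds with probability $\kappa+(1-\kappa)/k\ge1/k+\kappa/2$. Lemma 8 stores $\Omega(R^2\log(eT/R^2))$ bits. ∎

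**Theorem 2(i) and (ii).** Now $\mathcal W$ may contain only very small angles, so a different construction is needed. Let $\tau>0$ be a sufficiently small constant.

Take $\theta\in\mathcal W$ with $\|\theta\|_2=R$. Greedily form $n_0\ge(R^2-1)/2$ disjoint groups of coordinates, each of squared norm in $[1,2]$, and scale each group to norm $\tau$. At least half of the groups have at most $2T/n_0$ coordinates. Keep $n=\lfloor n_0/4\rfloor$ of these and pad each with zeros to length $b=\lfloor T/n\rfloor\ge2T/n_0$.

This gives $n=\Theta(R^2)$ blocks of length $b=\Theta(T/R^2)$, each carrying its own vector $u$ of norm $\tau$. Since $\mathcal W$ is symmetric, we may independently apply any signed permutation within each block.

*One bit per block.* For a noisy rotation, $\dot\Lambda_t$ is $\dot\Lambda_0$ composed with a unitary channel. Since the gate is not constant, $\dot J_0\neq0$. Choose a two-outcome measurement whose acceptance probability on $J_t$ has derivative $\kappa>0$ at zero. Let $o_j\in\{0,1\}$ be its outcome at gate $j$.

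Under the letters $u$ and $-u$, the statistic $\sum_ju_jo_j/\tau$ has variance at most $1/4$, and its two means differ by $2\kappa\tau+O(\tau^2)$. By the Cauchy–Schwarz inequality, the two distributions have total variation distance $\Omega(\tau^2)$. Lemma 8 stores $\Omega(R^2)$ bits. This proves (i), and also (ii) when $b$ is bounded by a constant.

*Logarithmically many bits per block.* In type II we have $\mathcal K_0H\not\subseteq\mathcal K_0$. Take the $N_a$ linearly independent, and choose a unit vector $w_1\in\ker J_0$ that is not orthogonal to all the vectorized $N_aH$. Then $\langle w_1|\dot J_0$ is a nontrivial linear combination of the duals of the vectorized $N_a$. So there is a unit vector $w_0$ in the support of $J_0$ with $\kappa=\langle w_1|\dot J_0|w_0\rangle>0$.

Apply to $J_t$ the channel that has $|0\rangle\langle w_0|+|1\rangle\langle w_1|$ as one Kraus operator and resets the orthogonal complement to $|0\rangle$. The resulting qubit state $\varrho_t$ satisfies
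$$\langle1|\varrho_t|1\rangle=O(t^2),\qquad\langle1|\varrho_t|0\rangle=\kappa t+O(t^2).$$
For a signed permutation $v$ of $u$, put $\varrho_v=\bigotimes_j\varrho_{v_j}$ and $|\hat v\rangle=\tau^{-1}\sum_jv_j|1_j\rangle$, where $|1_j\rangle$ has a single $1$ in position $j$. By positivity,
$$\langle\hat v|\varrho_v|\hat v\rangle\ge|\langle\hat v|\varrho_v|0\cdots0\rangle|^2=|\kappa\tau+O(\tau^2)|^2\ge c.$$

Two independent random signed permutations satisfy $\mathbb E\langle\hat v|\hat v'\rangle^2=1/b$. Hence there are $k=\lfloor\sqrt b\rfloor$ of them whose Gram matrix is within Frobenius distance $1$ of the identity. Use them as letters. The operators $\frac12|\hat v\rangle\langle\hat v|$ sum to at most $\mathbb 1$, so they form part of a measurement. This measurement identifies each letter with probability at least $c/2$, which exceeds $1/k+c/4$ for large $b$. Lemma 8 stores $\Omega(n\log b)$ bits, which proves (ii). ∎

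### A.4 Lower bounds for type III

We first recall the code of [15, 16], writing $K_a=K_a(0)$. The component of $H$ orthogonal to $\mathcal S$ is nonzero, Hermitian and traceless. It is therefore a positive multiple of $\rho_0-\rho_1$ for two states $\rho_0$ and $\rho_1$. These states agree on $\mathcal S$, and $\kappa=\mathrm{Tr}[H(\rho_0-\rho_1)]>0$.

Let $|\bar0\rangle$ and $|\bar1\rangle$ be purifications of the two states with orthogonal supports on the ancilla. After a fixed unitary mixing of the Kraus operators,
$$\langle\bar\imath|K_a^\dagger K_b|\bar\jmath\rangle=c_a\delta_{ab}\delta_{ij}.$$
For $c_a>0$, let $D_a=c_a^{-1/2}\sum_i|i\rangle\langle\bar\imath|K_a^\dagger$. Complete these to a decoding channel by Kraus operators that annihilate all $K_a|\bar\imath\rangle$.

Encoding, applying $\Lambda_t$ and decoding gives a qubit channel. At $t=0$ it is the identity, because $D_aK_b|\bar\jmath\rangle=\delta_{ab}\sqrt{c_a}|j\rangle$. Its derivative at zero is $\rho\mapsto X\rho+\rho X^\dagger$, where
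$$X_{jk}=\sum_a\langle\bar\jmath|K_a^\dagger\dot K_a|\bar k\rangle=-i\,\delta_{jk}\mathrm{Tr}[H\rho_j].$$
So the channel equals the rotation $e^{-i\kappa tZ/2}$ up to diamond error $O(t^2)$.

Given a nonzero $x\in\{-1,0,1\}^T$, prepare the encoded qubits in the support of $x$ in a GHZ state whose two branches have $Z$-values $x$ and $-x$. Measuring the relative phase gives a circuit with
$$f_\theta(x)=\sin(\kappa\langle x,\theta\rangle)+O\Big(\sum_{j:\,x_j\ne0}\theta_j^2\Big).\tag{6}$$

We use the following form of Kashin's theorem [25]. There is an absolute constant $c>0$ such that for every large $n$ some matrix $G\in\{\pm1\}^{\ell\times n}$, with $\ell=\lfloor cn\rfloor$, satisfies $\|G^{\mathsf T}z\|_1\ge cn\|z\|_2$ for all $z$. Since $\|z\|_2\ge\|z\|_1/\sqrt n$, duality gives
$$G[-1,1]^n\supseteq c\sqrt n\,[-1,1]^\ell.\tag{7}$$

Let $\mathcal W$ be symmetric and put $Q=Q(\mathcal W)$. Normalizing a vector of maximal length shows that $Q\ge R(\mathcal W)^2\ge R_0^2$, so $Q$ is large. Choose a nonnegative $\eta\in\mathcal W$ with $\|\eta\|_2\le1$ and $\|\eta\|_1=\sqrt Q$.

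The entries of $\eta$ above $2/\sqrt Q$ sum to at most $\sqrt Q/2$. From the other entries we can therefore form $n=\Theta(Q)$ disjoint groups, each with sum in $[2/\sqrt Q,4/\sqrt Q]$. Let the input $x_i$ equal $G_{ig}$ on group $g$, and zero outside the groups.

Given $y\in\{\pm1\}^\ell$, use (7) to choose $w\in[-1,1]^n$ with $Gw=c\sqrt n\,y$. For $0<\tau\le1$, rescale $\eta$ on each group $g$ so that its sum becomes $2\tau w_g/\sqrt Q$, and set the other entries to zero. The resulting $\theta$ lies in $\mathcal W$ and satisfies
$$\|\theta\|_2\le\tau,\qquad\langle x_i,\theta\rangle=2c\tau\sqrt{n/Q}\;y_i.$$
For a sufficiently small constant $\tau$, Eq. (6) gives $y_if_\theta(x_i)\ge c'\tau-C\tau^2\ge\gamma_0$. Thus $\ell=\Omega(Q)$ points are shattered, which proves Theorem 2(iii).

Finally, $\mathcal B_R$ is symmetric and $Q(\mathcal B_R)=T$. This gives the remaining lower bound in Theorem 1. ∎

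## B Proofs of Section 3.2

### B.1 Lower bounds in Theorem 3

Suppose that $\mathcal B_R$ stores $\ell$ bits, and consider the circuit (5) with uniformly random inputs. The characters $\chi_s(x)=(-1)^{s\cdot x}$ are orthonormal, and $\|f_{\theta^s}-\chi_s\|_2^2\le2(1/4)^2=1/8$.

The output of a kernel method lies in a space $\mathcal V$ of dimension at most $m+1$. This space depends on the sampled inputs but not on $s$. By Bessel's inequality, the average of $\mathrm{dist}(\chi_s,\mathcal V)^2$ over $s$ is at least $1-(m+1)2^{-\ell}$.

If $m+1\le2^{\ell-1}$, the triangle inequality shows that the average of $\mathrm{dist}(f_{\theta^s},\mathcal V)^2$ is at least $(1/\sqrt2-1/\sqrt8)^2=1/8>1/10$. Hence $m_{\mathrm{imp}}\ge2^{\ell-1}$. For types I and II, Appendix A.3 supplies the required $\ell$.

For type III, let $\tau$ be a small constant and put $a=\min\{R/\sqrt T,\tau^2\}$. Divide the gates into blocks of size $\lceil\tau/a\rceil$. There are $\Omega(R\sqrt T)$ blocks. The two letters of a block set all its parameters to $a$ or all to $-a$, and every combination lies in $\mathcal B_R$.

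By (6), measuring one block gives a signal of size $\Omega(\tau)$ with the sign of the letter, and an error of $O(\tau a)=O(\tau^3)$. Lemma 8 stores $\Omega(R\sqrt T)$ bits. ∎

### B.2 Upper bounds in Theorem 3

It suffices to find a feature map with $\|\varphi(x)\|\le1$ such that every $f_\theta$ is uniformly within $1/10$ of some $\langle w,\varphi(\cdot)\rangle$ with $\|w\|\le B$, where $B\ge1$. Indeed, least squares over this ball has a solution in the span of the training features. By the standard Rademacher bound [24], its expected squared distance from $f_\theta$ is at most $1/100+O(B^2/\sqrt m)$. Thus $m_{\mathrm{imp}}=O(B^4)$.

*Type I.* Let $F_x(z)\in[-1,1]$ be the output of the circuit when gate $j$ is replaced by the channel $\Gamma_{z_j}$ of Lemma 5. In $L^2(q_0^{\otimes T})$, take $\varphi(x)=F_x$ and $w(z)=\prod_jq_{\theta_j}(z_j)/q_0(z_j)$. Then $f_\theta(x)=\langle w,\varphi(x)\rangle$ and
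$$\|w\|^2=\prod_j\big(1+\chi^2(q_{\theta_j}\|q_0)\big)\le e^{CR^2}.$$

*Type II.* Use Lemma 6 with constant $\epsilon$. The registers then have constant dimension. Both $v$ in (3) and the expected number of non-blank registers are at most $k=CR^2$.

Let $d=\lceil C'k\rceil$, and let $P_d$ project onto the strings with at most $d$ non-blank registers. Since $\pi_\theta$ is a product state, $\mathrm{Tr}[(\mathbb 1-P_d)\pi_\theta]\le k^d/d!$. In (2), drop the terms with $|A|>d$ and replace $\pi_\theta$ by $P_d\pi_\theta P_d$. By (3) and the gentle measurement inequality, this changes $f_\theta$ by at most
$$\sum_{s>d}\frac{k^s}{s!}+2e^k\sqrt{\frac{k^d}{d!}},$$
which is below $1/10$ for a large constant $C'$.

What remains is a linear function of the entries of the matrices $P_dM_{x,A,a}P_d$ with $|A|\le d$. These entries are bounded by one, and the coefficient vector has Euclidean norm at most $e^k$. With $q=R^2/T\le1$, the number of entries is at most
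$$\Big(\sum_{s\le d}\binom TsC^s\Big)^3\le\big(q^{-d}(1+Cq)^T\big)^3=\exp O\big(R^2\log(eT/R^2)\big).$$
Normalizing the feature vector gives $\log B=O(R^2\log(eT/R^2))$.

*Type III.* Use the trivial program, which always applies $\Lambda_0$. Then $\sum_ae_a(t)^2\le Ct^2$, and the $M_{x,A,a}$ in (2) are numbers in $[-1,1]$.

Let $q=R/\sqrt T$. Take the features $q^{|A|/2}M_{x,A,a}$ and the weights $q^{-|A|/2}e_{A,a}(\theta)$. Their inner product is $f_\theta(x)$, and their squared norms are at most
$$(1+\nu q)^T\le e^{CR\sqrt T}\qquad\text{and}\qquad\prod_j(1+C\theta_j^2/q)\le e^{CR\sqrt T}.$$
Hence $\log B=O(R\sqrt T)$. ∎
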